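# Which Bounded-Degree Wireless Networks Admit Distributed Scheduling with Size-Independent Delay?

Claude

*Autonomous unpublished manuscript*

Abstract—**We determine when a wireless network of bounded conflict degree can be scheduled by local message passing, at every fixed load below capacity, with a mean packet delay that does not grow with the network. The links may know the conflict graph and share random numbers. They are not told the arrival rates, and the delay bound must hold over every time horizon. For any class of conflict graphs that has bounded degree and is closed under induced subgraphs, we prove that four statements are equivalent: such schedulers exist; the Maximum Weighted Independent Set (MWIS) problem can be approximated to any accuracy in a constant number of rounds; the local LP relaxations of MWIS are asymptotically exact; and the members of large girth are nearly bipartite. In particular, all perfect conflict graphs of bounded degree admit such schedulers. The constants come from a compactness argument and are not explicit.**

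## I. Introduction

A link scheduler should support nearly all of the capacity region, keep delays small, and rely only on messages between neighbors. Maximum weight scheduling supports the whole region [1], but it solves a global MWIS problem in every slot. The authors in [2] showed, under complexity assumptions, that no efficient algorithm combines high throughput with low delay on all conflict graphs. The natural question is therefore which conflict graphs allow all three goals to be met.

Most positive answers are geometric. Average delay independent of the network size was obtained in [3]–[5] for networks, such as lattices and graphs of polynomial growth, that break into small pieces once a small fraction of the nodes is removed. Such classes are called *hyperfinite*. Under primary interference, short augmenting paths give throughput arbitrarily close to capacity with constant overhead [6].

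LP relaxations offer a route that does not depend on geometry [7], [8]. Singh, Nedić and Srikant [7] solved the edge and clique relaxations of MWIS by message passing. They rounded the solution on bipartite graphs by comparing it with a single common random number. They also noted that the clique relaxation is exact on every perfect graph, but outside the bipartite case they left the fractional nodes to Glauber dynamics, and they assessed delay by simulation.

This raises two questions. Does an exact local relaxation always lead to a local scheduler with low delay? Can some other local method succeed where all local relaxations fail? For classes of bounded degree that are closed under induced subgraphs, we show that the answers are yes and no, respectively.

### A. Our Contribution

All results concern such classes. Nodes may use common random numbers and information precomputed from the conflict graph.

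1) We identify a *parity condition*: members of large girth can be made bipartite by deleting a small fraction of their nodes. Under this condition, a constant number of rounds suffices to find an independent set whose expected weight is within a factor $1-\epsilon$ of a local LP bound.
2) We deduce that, at any fixed load below capacity, the mean delay is bounded independently of the network size. This covers all perfect graphs of bounded degree, including expanders.
3) We show that the parity condition is necessary. If it fails, then at some load below capacity no local scheduler has bounded delay over all horizons, even with unlimited messages and computation.
4) We show that the same condition characterizes asymptotic exactness of the local LP relaxations.

## II. Wireless Scheduling Problem

### A. Network Model

The links are the nodes of a conflict graph $G=(V,E)$, and a schedule is an independent set. Throughout, $\mathcal G$ is a class of finite graphs of maximum degree at most $\Delta$ that is closed under induced subgraphs.

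We write $B(i,R)$ for the ball of radius $R$ around $i$, $N[S]$ for the closed neighborhood of $S$, and $N(S)=N[S]\setminus S$. Two sets *touch* if they intersect or are joined by an edge. For a vector, $|\cdot|$ is the $\ell_1$ norm.

The arrivals $a_i(t)$ are independent Bernoulli variables with means $\lambda_i$. If $x(t)$ is the schedule in slot $t$, then $q(0)=0$ and

$$q_i(t)=[q_i(t-1)-x_i(t)]_+ + a_i(t).$$

The capacity region $\Lambda(G)$ is the convex hull of the schedules.

### B. Problem Formulation

A scheduler is *local* if it uses one round of messages between neighbors per slot and outputs a schedule for every arrival sequence. Nodes may store any information about $G$, and they share random numbers that are independent of the arrivals. They do not know $\lambda$. Thus $x_i(t)$ depends on the arrivals only through those in $B(i,t)$.

A scheduler has *delay at most $D$ at load $1-\epsilon$* if

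$$\frac1\tau\sum_{t=1}^{\tau}\mathbb E|q(t)|\le D|\lambda|\quad\text{for all }\tau\ge1\text{ and }\lambda\in(1-\epsilon)\Lambda(G).\tag{1}$$

By Little's law, this bounds the delay averaged over all packets.

*Remark 2.1:* It matters that (1) holds for every horizon. If only the steady state counted, the nodes could spend an arbitrarily long time learning $\lambda$ globally.

## III. LP-Based Local Scheduling

### A. Local LP Relaxations of the MWIS Problem

For weights $w\ge0$, let $\alpha(w)$ be the largest weight of an independent set. The relaxation of radius $R$ assigns to each node $i$ a distribution $\mu_i$ on the independent subsets $I$ of $B(i,R)$:

$$\begin{aligned}\text{maximize}\quad&\sum_{i\in V}w_i\,\mu_i(i\in I),\\ \text{subject to}\quad&\mu_i\text{ and }\mu_j\text{ agree on }B(i,R)\cap B(j,R)\text{ for all }i,j.\end{aligned}\tag{2}$$

Its value $\mathrm{LP}_R(w)$ is at least $\alpha(w)$. Already $R=1$ implies the edge and clique constraints used in [7].

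### B. The Proposed Solution

We say that $\mathcal G$ satisfies the *parity condition* if for every $\delta>0$ there is a $g$ such that each $G\in\mathcal G$ of girth at least $g$ becomes bipartite after deleting at most $\delta|V|$ nodes.

An *$R$-local map* $A$ on $G$ assigns an independent set $A(w)$ to each weight vector, so that whether $i\in A(w)$ depends only on the weights in $B(i,R)$. The map itself may depend on all of $G$.

*Theorem 3.1:* Suppose that $\mathcal G$ satisfies the parity condition. For every $\epsilon>0$ there is an $R$ such that each $G\in\mathcal G$ has a random $R$-local map $A$ with

$$\mathbb E\,w(A(w))\ge(1-\epsilon)\,\mathrm{LP}_R(w)\quad\text{for all }w\ge0.$$

*Proof:* See the Appendix. ■

We apply this map to slightly outdated queue lengths, with $q(t)=0$ for $t\le0$.

**Algorithm LMW** (at node $i$, in slot $t$)

1. Relay the queue increments received from nodes fewer than $R$ hops away, including $i$ itself.
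2. Use fresh common randomness to select a copy $A_t$ of $A$.
3. Set $x_i(t)=1$ if and only if $i\in A_t(q(t-1-R))$.

*Remark 3.1:* The number of bits sent by a node per slot depends only on $\Delta$ and $R$. Our proof gives no explicit bound on $R$, and we do not claim that the maps can be precomputed efficiently.

### C. Comparison to Existing Solutions

Local algorithms with preprocessing were studied in [9]. For maximum independent set on general bounded-degree graphs, that paper gives a $(1-\epsilon)$-approximation in $O(\epsilon^{-1}\log|V|)$ rounds, together with a logarithmic lower bound. It also gives constant-round schemes for planar graphs. Theorem 4.1 below says exactly which classes allow a constant number of rounds for the weighted problem.

On the LP side, bounded levels of the Sherali–Adams hierarchy are nearly exact on minor-free graphs [10], and graphs of large girth are a classical source of integrality gaps [11]. We show that in bounded degree they are the only obstruction to asymptotic exactness of (2).

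Two earlier ideas are central to our proof. The authors in [12] used an exchange argument to derive submodularity from parities of induced paths. With it they solved MWIS combinatorially on bounded-degree perfect graphs with no induced prism or four-cycle. Our Lemma A.9 adapts that exchange. The repeated combination of two solutions in Lemma A.10 is inspired by the use of symmetric binary operations in [13].

## IV. Analysis of the Proposed Algorithm

### A. The Characterization

*Theorem 4.1:* Let $\mathcal G$ have bounded degree and be closed under induced subgraphs. The following are equivalent.

1) For every $\epsilon>0$ there is a $D$ such that each $G\in\mathcal G$ has a local scheduler with delay at most $D$ at load $1-\epsilon$.
2) For every $\epsilon>0$ there is an $R$ such that each $G\in\mathcal G$ has a random $R$-local map with $\mathbb E\,w(A(w))\ge(1-\epsilon)\alpha(w)$ for all $w\ge0$.
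3) For every $\epsilon>0$ there is an $R$ such that $\alpha(w)\ge(1-\epsilon)\mathrm{LP}_R(w)$ for all $G\in\mathcal G$ and $w\ge0$.
4) $\mathcal G$ satisfies the parity condition.

*Proof:* Theorem 3.1 shows that 4) implies 2) and 3). Section IV-B shows that 2) implies 1), and Section IV-C shows that 1) implies 4).

It remains to derive 4) from 3). If the girth exceeds $4R+1$, choosing either side of each ball with probability $1/2$ is feasible for (2). Take $w_i$ to be the degree of $i$. Then $\mathrm{LP}_R(w)\ge|E|$, so some independent set meets all but $\epsilon|E|$ edges. Deleting one end of each missed edge leaves a bipartite graph. ■

### B. Delay of Algorithm LMW

Run the algorithm with a map from statement 2) of accuracy $\epsilon/2$. Let $d(t)$ be the departure vector and $w(t)=q(t-1-R)$. Then

$$\|q(t)\|_2^2-\|q(t-1)\|_2^2\le2\langle q(t-1),a(t)-x(t)\rangle+|a(t)|+|d(t)|.$$

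Since $\langle w,\lambda\rangle\le(1-\epsilon)\alpha(w)$ and $\alpha(w)\ge|w|/(\Delta+1)$,

$$2\,\mathbb E\langle w(t),\lambda-x(t)\rangle\le-\frac{\epsilon}{\Delta+1}\mathbb E|w(t)|.$$

Replacing $w(t)$ by $q(t-1)$ changes the inner product by at most the number of arrivals and departures in the preceding $R$ slots. Their expected total over the first $\tau'$ slots is at most $2\tau'|\lambda|$. Summing the drift therefore gives

$$\frac{\epsilon}{\Delta+1}\sum_{t\le\tau'}\mathbb E|w(t)|\le(4R+2)\tau'|\lambda|.$$

Taking $\tau'=\tau+R+1$ yields (1) with $D=(\Delta+1)(4R+2)(R+2)/\epsilon$.

### C. Necessity of the Parity Condition

We use the following count here and in the Appendix. An edge is *improper* for a coloring if its ends have the same color.

*Lemma 4.1:* Let $k_n\to\infty$. In a bounded-degree graph with at most $n$ nodes, the 2-colorings with $o(n)$ improper edges have $e^{o(n)}$ different restrictions to the union of the components larger than $k_n$.

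*Proof:* A restriction is determined by its improper edges and one bit for each such component. ■

Assume statement 1), and let $G_n\in\mathcal G$ have $n$ nodes and girth tending to infinity. It suffices to show that, along a subsequence, $o(n)$ deletions make $G_n$ bipartite.

We may assume that $G_n$, seen from a uniform node, converges locally to a random tree. Let $p_c$ be its site percolation threshold, with $p_c=1$ for finite trees. This number does not depend on the root. Events concerning $p_c$ are therefore approximated by node sets of $G_n$ with $o(n)$ boundary edges (Fact 1 of the Appendix), and we may split into countably many cases.

If $p_c=1$, deleting an arbitrarily small fraction of the nodes leaves components of bounded size, and these are trees. Otherwise we may assume that, for some constants $p$ and $p_1$,

$$p<p_c<p_1<p_2:=p+(1-p)2^{-\Delta}.$$

*Step 1: A scheduler nearly 2-colors bipartite subgraphs.* Given $S\subseteq V$, use the rates $\lambda=\frac{1-\epsilon}{2}\mathbf 1_S$. Fix $\tau\ge2D/\epsilon$, and choose a slot $u\le\tau$ with probability proportional to $\tau-u+1$. Let $A(S)$ be the set of nodes with a departure in slot $u$, and let $y_i=\mathbb P(i\in A(S))$. Then

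$$\sum_{t\le\tau}\mathbb E\,q_i(t)=\tfrac12\tau(\tau+1)(\lambda_i-y_i).$$

In particular $y_i\le1/2$. If $S$ induces a bipartite graph, (1) applies and gives $\sum_{i\in S}(\frac12-y_i)\le\epsilon|S|$. The independent set $A(S)$ then misses at most $\Delta\epsilon n$ edges inside $S$ in expectation. Whether an edge is missed depends on $S$ only within a bounded distance.

*Step 2: Percolation with parameter $p_2$ is locally imitated by a bipartite set.* Open each node with probability $p$. Keep the open components that are trees, and give each a uniformly random proper 2-coloring. Since $p<p_c$, only $o(n)$ open nodes are lost.

Now process the closed nodes in $\Delta+1$ independent batches. A node with $k$ neighbors already present draws a uniform color. If this color differs from all of theirs, the node joins with probability $2^{k-\Delta}$. The resulting set is always bipartite.

On a tree, the branches at an unprocessed node evolve independently, and each is symmetric under exchange of the colors. Given which nodes have joined so far, the node therefore joins with probability exactly $2^{-\Delta}$. So the set has the same local limit as a Bernoulli($p_2$) set $S_2$.

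By Step 1, $A(S_2)$ misses at most $\Delta\epsilon n+o(n)$ edges inside $S_2$ in expectation. As $\epsilon$ is arbitrary, $S_2$ has, with high probability, a 2-coloring $\psi$ with $o(n)$ improper edges.

*Step 3: The coloring extends to $G_n$.* Obtain $S_2$ by adding nodes independently to a Bernoulli($p_1$) set $S_1$. Let $U$ be the union of the components of $S_1$ larger than $k_n$, where $k_n\to\infty$ slowly. A coloring of $U$ *violates* a path with both ends in $U$ if the sum of the end colors and the length have different parities.

Fix $\ell$ and $\beta>0$. If a given coloring violates $\beta n$ paths of length at most $2\ell+1$, then $\Omega(n)$ of them are disjoint. Except with probability $e^{-\Omega(n)}$, the set $S_2$ contains $\Omega(n)$ of these, and each forces an improper edge. By Lemma 4.1 and a union bound, $\psi$ violates only $o(n)$ such paths.

Color each node within distance $\ell$ of $U$ by adding its distance from $U$ to the color of a nearest node of $U$. Since the girth is large, every improper edge lies near a violated path, so there are $o(n)$ improper edges. Since $p_1>p_c$, the limiting fraction of uncolored nodes tends to zero as $\ell\to\infty$. This proves that 1) implies 4).

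## V. Examples

### A. Perfect Graphs and Graphs without Long Odd Holes

A shortest odd cycle is induced. If no member of $\mathcal G$ has an induced odd cycle longer than $\ell$, then members of girth greater than $\ell$ are bipartite. Perfect graphs have this property with $\ell=3$.

*Corollary 5.1:* For all $\Delta$, $\ell$ and $\epsilon>0$ there is a $D$ with the following property. Every conflict graph with maximum degree at most $\Delta$ and no induced odd cycle longer than $\ell$ has a local scheduler with delay at most $D$ at load $1-\epsilon$. In particular, this holds for every perfect graph of maximum degree at most $\Delta$.

### B. Other Classes

Triangle-free graphs with no induced claw have maximum degree two. Thus bounded-degree claw-free graphs, which include the conflict graphs of primary interference, satisfy the parity condition. So do hyperfinite classes, because small pieces of a graph of large girth are trees.

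The class of all graphs of maximum degree three fails the condition. Random cubic graphs have few short cycles and are far from bipartite.

## VI. Conclusion

For bounded-degree classes closed under induced subgraphs, local scheduling with size-independent delay at every load below capacity is possible exactly when the local LP relaxations are asymptotically exact. Both properties are decided by the members of large girth. Explicit delay bounds, efficient preprocessing, guarantees for individual links, and unbounded degrees remain open.

## References

[1] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Transactions on Automatic Control*, vol. 37, 1992.

[2] D. Shah, D. N. C. Tse, and J. N. Tsitsiklis, "Hardness of low delay network scheduling," *IEEE Transactions on Information Theory*, vol. 57, 2011.

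[3] K. Jung and D. Shah, "Low delay scheduling in wireless network," in *IEEE ISIT*, 2007.

[4] D. Shah and J. Shin, "Delay optimal queue-based CSMA," in *ACM SIGMETRICS*, 2010.

[5] M. Lotfinezhad and P. Marbach, "Throughput-optimal random access with order-optimal delay," in *IEEE INFOCOM*, 2011.

[6] S. Sanghavi, L. Bui, and R. Srikant, "Distributed link scheduling with constant overhead," in *ACM SIGMETRICS*, 2007.

[7] C. Singh, A. Nedić, and R. Srikant, "LP-relaxation based distributed algorithms for scheduling in wireless networks," in *IEEE INFOCOM*, 2014.

[8] S. Sanghavi, D. Shah, and A. S. Willsky, "Message passing for maximum weight independent set," *IEEE Transactions on Information Theory*, vol. 55, 2009.

[9] K.-T. Foerster, J. Hirvonen, S. Schmid, and J. Suomela, "On the power of preprocessing in decentralized network optimization," in *IEEE INFOCOM*, 2019.

[10] A. Magen and M. Moharrami, "Robust algorithms for Max Independent Set on minor-free graphs based on the Sherali-Adams hierarchy," in *APPROX*, 2009.

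[11] S. Arora, B. Bollobás, L. Lovász, and I. Tourlakis, "Proving integrality gaps without knowing the linear program," *Theory of Computing*, vol. 2, 2006.

[12] T. Abrishami, M. Chudnovsky, C. Dibek, and K. Vušković, "Submodular functions and perfect graphs," arXiv:2110.00108, 2021.

[13] V. Kolmogorov, J. Thapper, and S. Živný, "The power of linear programming for general-valued CSPs," *SIAM Journal on Computing*, vol. 44, 2015.

[14] B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs," *Journal of the ACM*, vol. 41, 1994.

[15] D. Aldous and R. Lyons, "Processes on unimodular random networks," *Electronic Journal of Probability*, vol. 12, 2007.

[16] I. Benjamini, R. Lyons, and O. Schramm, "Percolation perturbations in potential theory and random walks," in *Random Walks and Discrete Potential Theory*. Cambridge University Press, 1999.

[17] D. Gaboriau and R. Lyons, "A measurable-group-theoretic solution to von Neumann's problem," *Inventiones Mathematicae*, vol. 177, 2009.

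[18] J. Dodziuk, "Difference equations, isoperimetric inequality and transience of certain random walks," *Transactions of the AMS*, vol. 284, 1984.

[19] T. Abrishami, B. Alecu, M. Chudnovsky, S. Hajebi, and S. Spirkl, "Induced subgraphs and tree decompositions VII. Basic obstructions in $H$-free graphs," *Journal of Combinatorial Theory, Series B*, vol. 164, 2024.

[20] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory of Probability and Its Applications*, vol. 16, 1971.

[21] T. M. Liggett, R. H. Schonmann, and A. M. Stacey, "Domination by product measures," *Annals of Probability*, vol. 25, 1997.

## Appendix: Proof of Theorem 3.1

We pass to a local limit of supposed counterexamples. Wherever local search could fail, we reserve a sparse induced forest and 2-color it using the parity condition. This coloring plays the role that the bipartition plays in [7]. It orders competing optimal solutions, and repeatedly moving upward in this order shows that a suitable fractional optimum is integral.

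### A. Reduction to an Additive Bound

The first lemma is a shifting argument in the style of [14].

*Lemma A.1:* Let $L=e^{\Delta/\epsilon}$. For any $w\ge0$, a 1-local rule with one common random number discards nodes of expected weight at most $\epsilon w(V)$ and splits the other nodes of positive weight into mutually non-adjacent layers. Within a layer, weights differ by a factor of at most $L$.

*Proof:* Group the weights into windows $[L^{j+\gamma},L^{j+1+\gamma})$, with $\gamma$ uniform on $[0,1]$. Discard the lighter end of every edge whose ends lie in different windows. An edge with end weights $0<a\le b$ causes expected loss at most $a\ln(b/a)/\ln L\le b/\ln L$. ■

*Proposition A.1:* For all $\epsilon>0$, $L$ and $m$ there is an $R$ with the following property. Let $G\in\mathcal G$, and let $w$ be a random vector in $\{0,\frac1m,\dots,1\}^V$ for which the numbers $\pi_i=\mathbb P(w_i>0)$ differ by a factor of at most $L$. Then some deterministic $R$-local map satisfies

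$$\mathbb E\,w(A(w))\ge\mathbb E\,\mathrm{LP}_R(w)-\epsilon|\pi|.$$

We first deduce Theorem 3.1. A feasible solution of (2) restricts to a feasible solution on each induced subgraph. Applying Lemma A.1 to the fixed vector $\pi$, and the proposition to each layer, therefore removes the assumption on $\pi$.

The minimax theorem now gives, for any $\epsilon'>0$, a random local map with

$$\mathbb E\,w(A(w))\ge\mathrm{LP}_R(w)-\epsilon'|\mathrm{supp}\,w|\tag{3}$$

for every $w\in\{0,\frac1m,\dots,1\}^V$. We may assume that $A(w)\subseteq\mathrm{supp}\,w$.

For general $w$, apply Lemma A.1 to $w$. Scale each window to $[1/L,1)$ and round the weights up to multiples of $1/m$, where $m\ge L/\epsilon$. Apply (3) to each layer with $\epsilon'=\epsilon/L$, and take the union of the outputs. The expected loss is at most $3\epsilon w(V)\le3\epsilon(\Delta+1)\mathrm{LP}_R(w)$. This proves the theorem after adjusting $\epsilon$ and $R$.

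From now on we suppose that the proposition fails for some $\epsilon$, $L$ and $m$. There are then counterexamples $(G_n,w_n)$ for radii $R_n\to\infty$, where $G_n$ has $n\to\infty$ nodes. We pass to subsequences freely.

### B. Local Limits

We use the framework of [15]. A *network* is a connected graph with a root $o$ and with marks in a compact metric space. Some nodes, including $o$, are *active*. Until Section E of this Appendix, all nodes are active.

A random network is *unimodular* if it satisfies the mass transport principle

$$\mathbb E\sum_{j\text{ active}}f(o,j)=\mathbb E\sum_{j\text{ active}}f(j,o)$$

for all nonnegative measurable functions $f$ of the doubly rooted network. The *density* of a set is the probability that it contains $o$.

We include i.i.d. labels among the marks to break ties. A *factor* is a marking obtained by applying one measurable rule, at every node, to the network and to further i.i.d. labels. We use four standard facts.

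1) Factors can be approximated in probability by continuous rules of finite radius. Hence any factor of the local limit of $G_n$ is *realized* by random marks on $G_n$ that converge to it jointly with $G_n$.
2) Conditionally independent unimodular markings of one network are jointly unimodular. Adding i.i.d. labels to an infinite ergodic network preserves ergodicity.
3) A unimodular forest whose trees have at most two ends has mean degree at most two [15, Section 6].
4) In a unimodular subgraph, suppose that a component $C$ contains a marked node. Then almost surely, for every finite $K$, each infinite component of $C-K$ contains infinitely many marked nodes.

For Fact 4, let every node send unit mass to a nearest marked node of its component. If the claim failed, some node would receive infinite mass.

Call an infinite connected graph *expanding* if there is a $c>0$ such that at least $c|S|$ edges leave every finite set $S$. The next lemma uses the peeling argument of [16].

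*Lemma A.2:* Let $H$ be a unimodular induced subgraph of active nodes, and let $\delta>0$. There is a factor $Z\subseteq H$ of density at most $\delta$ such that every component of $H-Z$ is finite or expanding.

*Proof:* A *candidate* is a finite connected set $S$ with fewer than $\delta|S|$ boundary edges in the current graph. In each stage, fix a size bound, give random priorities to the candidates within that bound, and select those that beat all others within distance two. Put the neighbors of the selected sets into $Z$, and remove both the sets and their neighbors. Use every size bound infinitely often.

Charging the neighbors of $S$ to $S$ bounds the density of $Z$ by $\delta$. A candidate in the final graph would have had a fixed positive chance of selection at infinitely many stages. So almost surely none remains. ■

Let $G$ be the local limit of $G_n$ with a uniform root. Fix a small $\delta>0$, apply the lemma to $G$, and put $G'=G-Z$. All distances and neighborhoods below refer to $G'$.

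### C. A Reserved Forest

The construction in this section is in the spirit of [17], but our forest must be an induced subgraph.

Let $P$ be the lazy random walk that moves to each neighbor with probability $1/(2\Delta)$. It is symmetric. On an expanding graph, Cheeger's inequality [18] shows that its $\ell_2$ norm is less than one.

A *hub* is a finite induced tree in an infinite component of $G'$, consisting of a *core* tree and 24 disjoint paths called *legs*. Each leg meets the core only in its first node, and its last node is its *port*. We require that independent walks $Y^1,\dots,Y^{24}$ from the ports satisfy

$$\sum_k\mathbb P(Y^k\text{ touches the hub minus leg }k)+\sum_{k<l}\mathbb P(Y^k\text{ touches }Y^l)\le1.\tag{4}$$

*Lemma A.3:* A component of $G'$ that contains an expanding bipartite induced subgraph $H$ contains a hub.

*Proof:* The connectifier theorem of [19] gives an $h$ such that, among any $h$ nodes of a connected triangle-free graph, some 24 lie in an induced tree.

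Let $\rho<1$ bound the norms of the walks on $H$ and on the component. Take a finite connected $S\subseteq H$. Run $h$ independent walks from uniform nodes of $S$, with $t_0$ steps in $H$ and all later steps in $G'$. The law of each walk at time $u$ has $\ell_2$ norm at most $\rho^u|S|^{-1/2}$.

Count a failure when two walks touch, or when a walk touches $N[S]$ at or after time $t_0$. These events have probabilities at most $(\Delta+1)/((1-\rho)^2|S|)$ and $O(\rho^{t_0})$, respectively. For large $|S|$ and $t_0$, we can fix the first $t_0$ steps so that the conditional expected number of failures is below $1/3$. In particular, no failure has occurred by time $t_0$.

Within each of the $h$ traces, take a shortest path from its final node to $N[S]$. It ends at a node $v_k\in N(S)$. The graph induced by $S$ and the nodes $v_k$ is connected and bipartite, so it has an induced tree containing 24 of them. Use this tree as the core and the corresponding paths as legs. Each failure is counted at most three times in (4). ■

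*Lemma A.4:* There is a factor $T$ of density at most $\delta$ that induces a forest and meets exactly those components of $G'$ that contain a hub. It has the following properties.

1) $T$ has no leaves, and each ray of $T$ has infinitely many nodes of degree at least three.
2) For finite $K$, every infinite component of $T-K$ has $p_c<1$.
3) For every $\ell$ there is an almost surely finite $C$, determined by $\ell$ and $G'$, with the following property for all $k$. Given $G'$, the expected number of sequences $o=y_0,y_1,\dots,y_k=o$ for which $T$ has $k$ disjoint paths, the $j$th joining $B(y_{j-1},\ell)$ to $B(y_j,\ell)$, is at most $C^k$.

*Proof:* By ergodic decomposition, we may assume that the component of the root is ergodic and contains a hub. Let $\rho=\|P\|<1$.

Choose $s$ so that the *hosts*, meaning the nodes $i$ for which $B(i,s)$ contains a hub, have density $a>0$. Fix one such hub for each host. Let $f(v)$ be the number of these hubs having a port at $v$. The function $f$ is bounded and has mean $24a$.

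For large $t$, select each host independently with probability $\zeta=t^{-3}$. Consider each $t$-step walk $\gamma$ between ports of two different selected hosts, identifying it with its reversal. Install it independently as a *wire* with probability $P(\gamma)/(96a\zeta)$, where $P(\gamma)$ is the probability of the walk.

Given the selected hosts, let $M(i,j)$ be the expected number of wires between $i$ and $j$. Then

$$\|M\|=O(\rho^t/\zeta)=o(1).\tag{5}$$

Now average over the other hosts. The expected number of wires that leave a port of a selected hub along a given $u$-step walk $\gamma_0$, ending at $v$, is

$$P(\gamma_0)\,\frac{(P^{t-u}f)(v)}{96a}+o(1).$$

By the mean ergodic theorem, this converges in $L^2$ to $P(\gamma_0)/4$. Expected counts of pairs of wires at one hub factorize up to $O(\rho^t/\zeta)$. Contacts of these wires with the hub or with each other that involve a step later than $u$ contribute $O(\rho^u)+o(1)$. In particular, a selected hub has $6+o(1)$ wires on average.

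Delete the following wires. The bounds are averages per selected hub.

- Wires that share a port number at most $24/16+o(1)$.
- Wires that touch an end hub minus their own leg, or touch a wire at another port of that hub, number at most $1/4+o(1)$, by (4).
- Wires that touch a third selected hub, or touch a wire with no common end hub, number $O(\zeta t^2)$. Indeed, the expected number of selected hubs and wires through a node is $O(\zeta t)$.
- Wires with an end hub that touches another selected hub number $O(\zeta+\rho^t)$.
- Wires on cycles of the multigraph of hubs and wires number at most $2\sum_{k\ge2}\|M\|^k=o(1)$.

The remaining multigraph is a forest with mean degree at least $6-2(\frac32+\frac14)-o(1)>2$. By Facts 2 and 3, it almost surely has trees with at least three ends.

Replace each hub in those trees by its core. Replace each wire by a shortest path between the two cores within the wire and its two legs. The deletions ensure that the result is an induced forest. Let $T$ be the union of its bi-infinite paths. Its density is $O(\zeta t)$, which is at most $\delta$ for large $t$.

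Property 1) follows from Fact 4. On each ergodic component, $T$ has mean degree greater than two, and this persists under percolation with parameter close to one. So $p_c<1$ by Fact 3. Applying Fact 4 to the nodes of the infinite open clusters gives 2).

For 3), the wires fully traversed by a path of $T$ form a trail, possibly empty, whose end hosts lie within a bounded distance of the ends of the path. Disjoint paths traverse different wires, and different wires are conditionally independent. The expectation is therefore at most

$$\Big\|\Theta\Big(\sum_{j\ge0}M^j\Big)\Theta\Big\|^k,$$

where $\Theta$ is the indicator matrix of pairs within a suitable bounded distance. This norm is bounded by (5). ■

### D. Coloring the Forest

Realize $Z$ and $T$ on $G_n$. The next lemma is the only place where the parity condition is used. Its proof uses the double sampling argument of [20].

*Lemma A.5:* There are marks on $G_n$ whose joint limit is a proper 2-coloring $\chi$ of $T$ with the following property. Almost surely, every bi-infinite induced path of $G'$ with both tails in $T$ has a proper 2-coloring that agrees with $\chi$ on both tails.

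*Proof:* A *connector* is a pair $(Q,K)$ such that:

- $Q$ is a finite induced path with nonempty interior and ends $b,b'\in T$;
- $K\subseteq T$ is finite and contains every node of $T\setminus\{b,b'\}$ that touches the interior of $Q$;
- $b$ and $b'$ lie in different infinite components of $T-K$.

A coloring *violates* the connector if it violates $Q$. Any sufficiently long middle segment of a path in the statement gives a connector, after adding to $K$ a node of $T$ between the two tails if necessary. It thus suffices to find a proper $\chi$ that violates no connector.

Fix $\ell$, and consider only connectors with $Q\cup K\subseteq B(b,\ell)$. Put each into a sample $S$ independently with probability $\eta$, and let $K(S)$ be the union of their sets $K$. Call a sampled connector *isolated* if no other has its node $b$ within distance $3\ell$ of its own.

Add the interiors of the isolated connectors to $T-K(S)$, and then remove those that lie on cycles. What remains is an induced forest. Call the connectors that are still present *retained*.

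No cycle uses exactly one connector, by the definition of a connector. By property 3) of Lemma A.4, a sampled connector lies on a cycle with conditional probability at most $\sum_{k\ge2}O(\eta)^{k-1}C^k$. Hence the fraction of sampled connectors that are not retained tends to zero with $\eta$.

Realize the connectors on $G_n$ and repeat this procedure there. Read "cycle" as "cycle of length at most $k_n$" and "infinite" as "larger than $k_n$", where $k_n\to\infty$ slowly. After $o(n)$ further deletions, we obtain an induced subgraph of girth greater than $k_n$. The parity condition gives a coloring $\chi_n$, chosen as a function of $S$ and the marks, that has $o(n)$ improper edges on $T-K(S)$ and violates $o(n)$ retained connectors. Extend it arbitrarily to $T$.

Let $S'$ be a second, independent sample. Call a connector in $S\cup S'$ *regular* if both its ends lie in infinite components of $T-K(S\cup S')$. On a bounded-degree graph, a finite-range dependent set with vanishing marginals is dominated by an i.i.d. set of vanishing density [21]. So property 2) of Lemma A.4 shows that the fraction of irregular connectors also tends to zero with $\eta$.

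Condition on the marks and on $S\cup S'$. By Lemma 4.1, the colors of the ends of the regular connectors come from a list of $e^{o(n)}$ possibilities. Each member of $S\cup S'$ belongs to $S$ independently with probability at least $1/2$. By Hoeffding's inequality and a union bound, at least half of the violated regular connectors, up to $o(n)$, belong to $S$.

Let $\nu$ be the total number of violated connectors. Since $S'$ is independent of $\chi_n$, it contains $\eta\,\mathbb E\nu$ of them in expectation. Therefore

$$\eta\,\mathbb E\nu\le\mathbb E\#\{\text{irregular}\}+2\,\mathbb E\#\{\text{not retained}\}+o(n)\le\beta(\eta)\,\eta n+o(n),$$

where $\beta(\eta)\to0$ as $\eta\to0$. Also, $\chi_n$ has $O(\eta n)+o(n)$ improper edges on $T$. A diagonal limit, taking $n\to\infty$, then $\eta\to0$, then $\ell\to\infty$, gives $\chi$. ■

For each $z\in N(T)$, fix a ray of $T$ whose first node $b(z)$ is its only neighbor of $z$. Set $\chi(z)=\chi(b(z))+1$ modulo 2.

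*Lemma A.6:* Let $z\in N(T)$. For all but finitely many $z'\in N(T)$, every induced path from $z$ to $z'$ with interior outside $N[T]$ has length congruent to $\chi(z)+\chi(z')$ modulo 2.

*Proof:* Divert the ray of $z$ at distant branch nodes. This gives $\Delta+1$ rays from $b(z)$ with different ends, none containing a second neighbor of $z$. Choose a finite $F\subseteq T$ that contains the neighbors of $z$ in $T$ and initial segments of these rays, so that their remainders lie in different components of $T-F$.

If $z'$ has no neighbor in $F$, one of these components contains no neighbor of $z'$. We use the corresponding ray for $z$.

For all but finitely many $z'$, the ray of $z'$ passes more than $|N[F]|+\Delta$ branch nodes before meeting $N[F]$. It can then be diverted into a branch that contains no node of $N[F]$ and no neighbor of $z'$. The two rays and the given path form a bi-infinite induced path, and Lemma A.5 applies. ■

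Choose $r$ so that the nodes at finite distance greater than $r$ from $T$ have density at most $\delta$. A node of $G'$ is *free* if its component has no hub. It is *covered* if its distance from $T$ is between 2 and $r$. The nodes of $G$ that are neither free nor covered have density at most $(\Delta+3)\delta$.

An induced path or ray is *anchored* if it starts at some $z\in N(T)$ and its other nodes avoid $N[T]$. We color it alternately, starting from $\chi(z)$. Every induced ray of covered nodes shares a tail with some anchored ray.

*Lemma A.7:*

1) Two anchored rays with a common tail of covered nodes give it the same colors. Thus every induced ray of covered nodes has a well-defined coloring.
2) Let $(x_j)_{j\in\mathbb Z}$ be an induced path of covered nodes. Suppose that infinitely many $x_j$ with $j>0$ are at distance greater than $r$ from $\{x_j:j\le0\}$. Then the colorings of the two tails come from one proper coloring of the path.

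*Proof:* For 1), take $x$ far along the common tail, and let $\Pi$ be a shortest path from $x$ to a node $z'\in N(T)$. Since $N[\Pi]\subseteq B(x,r)$, both rays first touch $\Pi$ at the same node $x^*$. Follow either ray to $x^*$, and then follow a fixed shortest path to $z'$ within $\Pi\cup\{x^*\}$. Both resulting paths are induced. When $x$ is far enough, Lemma A.6 applies to both, so they give $x^*$ the same color.

For 2), make the same construction for an anchored ray that shares the positive tail, with $x$ at distance greater than $r$ from the negative half. The path from $z'$ to $x^*$, continued backward along $(x_j)$, is an anchored ray that shares the negative tail. By Lemma A.6, it gives $x^*$ the same color as the first ray does. ■

### E. Comparing Independent Sets

We now bring in the weights, independently of all the marks constructed so far. Call a node active if its weight is positive. Choose $(w,o)$ with probability proportional to $\mathbb P(w_n=w)\mathbf 1\{w_o>0\}$.

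Let $\mathcal B$ be the resulting unimodular limit. Its marks include the weights, $Z$, $T$, $\chi$, and the indicators of free and covered nodes. The law of the root in $G_n$ is at most $L$ times the uniform law. Hence the almost sure properties above also hold in $\mathcal B$, and the root is free or covered except with probability $L(\Delta+3)\delta$.

All independent sets below consist of active nodes. A *cluster* of two independent sets $I$ and $J$ is a component of the bipartite graph induced by $I\triangle J$.

For the rest of this section, the sets consist of covered nodes. An induced ray in a cluster is *$J$-positive* if its nodes in $J$ have color 1, and it is *$I$-positive* otherwise. An infinite cluster $C$ is *$J$-positive* if, for every finite $K$, each infinite component of $C-K$ contains a $J$-positive ray.

*Lemma A.8:* If $I$ and $J$ are jointly unimodular, then almost surely each infinite cluster is $I$-positive or $J$-positive.

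*Proof:* Suppose that $C$ is neither. Then there are a finite connected $K\subseteq C$ and different infinite components $C_1,C_2$ of $C-K$ such that all induced rays in $C_1$ are $I$-positive and all those in $C_2$ are $J$-positive.

Call $S\subseteq C$ a *$k$-gate* if:

- $S$ has diameter at most $k$ in $C$;
- $C-S$ has at least two infinite components;
- every node of $C$ within distance $r$ of $S$ in $G'$ is within distance $k$ of $S$ in $C$.

The set $K$ is a $k$-gate for some $k$. By Fact 4, every infinite component left by deleting a finite set from $C$ contains $k$-gates.

Choose a gate in $C_1$, and an infinite component of its complement that does not contain $K$. Choose another gate far inside that component, and continue. The nested components determine an end, and an induced ray to that end meets all but finitely many of the gates.

Join this ray to an induced ray in $C_2$, and extract a bi-infinite induced path with the same tails. Distant gates are more than $r$ away from $C_2$ and from any given finite set. By part 2) of Lemma A.7, the two tails are positive for the same set, a contradiction. ■

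Fix bounded weights $W\ge0$. A *modification* of $I$ is an independent set $X$ with $X\triangle I$ finite. Its cost is $W(I\setminus X)-W(X\setminus I)$. Call $I$ *stable* if no modification has negative cost.

For stable $I$ and finite $F$, let $e_I(F)$ be the infimum of the costs of modifications that avoid $F$. Then $0\le e_I(F)\le W(F)$.

*Lemma A.9:* Let $I_0,I_1,\dots$ be stable. Suppose that every cluster of $I_k$ and $I_{k+1}$ is infinite and $I_{k+1}$-positive. Then $e_{I_k}(\{v\})$ converges for every covered node $v$.

*Proof:* Take an anchored path $u_0,\dots,u_h=v$. Put $N_j=N[\{u_0,\dots,u_j\}]$ and $N_{-1}=\emptyset$. For finite $F$, define

$$g_j^F(I)=e_I(F\cup N_j)-e_I(F\cup N_{j-1}).$$

Since $v\in N_h$, telescoping gives

$$e_I(\{v\})=\sum_{j=0}^h\big(g_j^{\emptyset}(I)-g_j^{\{v\}}(I)\big).$$

Each term is bounded, so it suffices to show that $g_j^F(I_k)$ is monotone in $k$.

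Write $I=I_k$ and $I'=I_{k+1}$, and suppose that $u_j$ has color 0. Let $X$ be a modification of $I$ that avoids $F\cup N_{j-1}$. Let $X'$ be a modification of $I'$ that avoids $F\cup N_j$.

We claim that every cluster of $X$ and $X'$ that meets $N_j$ is finite. An infinite one contains an infinite component of $(I\triangle I')-K$ for some finite $K$, and hence contains an $I'$-positive ray. Since the cluster avoids $N_{j-1}$, we can extend $u_0,\dots,u_j$ through it to an anchored ray with that tail. The node after $u_j$ lies in $N_j$, so it belongs to $X$, and it has color 1. Far along the tail, the nodes of $I$ therefore have color 1. This contradicts part 1) of Lemma A.7.

Now exchange $X$ and $X'$ on these finitely many finite clusters. We obtain a modification of $I$ that avoids $F\cup N_j$ and a modification of $I'$ that avoids $F\cup N_{j-1}$, with the same total cost. Taking infima gives $g_j^F(I)\le g_j^F(I')$.

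If $u_j$ has color 1, the same argument with the two constraints interchanged gives the reverse inequality. ■

### F. An Integral Local Optimum

The *value* of a unimodular independent set $I$ is $\mathbb E[w_o\mathbf 1\{o\in I\}]$.

Call a marking of $\mathcal B$ with values in $[0,1]$ *attainable* if its joint law with $\mathcal B$ is a weak limit of laws of factors. These laws form a compact set. By Fact 1, a factor of $\mathcal B$ together with an attainable marking is again attainable.

*Lemma A.10:* Let $J$ be a unimodular independent set consisting only of free nodes, or only of covered nodes. For every $\kappa>0$, some attainable independent set of the same kind has value at least the value of $J$ minus $\kappa$.

*Proof for free nodes:* Take an attainable independent set $I$ of maximum value. It is stable for $w$. Otherwise, applying improving modifications of bounded radius around sparse random centers would increase its value.

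Couple $I$ and $J$ by Fact 2, and apply Lemma A.2 to $I\triangle J$ with a parameter $\delta'$. Call the removed set $Z'$. By Lemma A.3, all remaining components are finite.

The independent set $J'=(J\setminus N[Z'])\cup(I\cap Z')$ therefore differs from $I$ only on finite clusters. By stability and mass transport, its value is at most that of $I$. Its value is also at least that of $J$ minus $(\Delta+1)\delta'$, and $\delta'$ is arbitrary.

*Proof for covered nodes:* Call a marking $p$ *feasible* if it is attainable and some unimodular independent set $I$ of covered nodes satisfies $\mathbb P(o\in I\mid\mathcal B,p)=p_o$. This identity can be tested against continuous functions, so the feasible laws form a compact set. Choose a feasible $p$ that maximizes

$$\mathbb E[w_op_o+\kappa p_o^2].$$

The marking $\mathbb P(o\in J\mid\mathcal B)$ is feasible, so $\mathbb E[w_op_o]$ is at least the value of $J$ minus $\kappa$. It remains to prove that $p_o\in\{0,1\}$ almost surely.

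Put $W=w+2\kappa p$, and let $U$ be fresh i.i.d. labels. For any independent set $I'$ of covered nodes that is jointly unimodular with $(\mathcal B,p,U)$, the marking $p'_o=\mathbb P(o\in I'\mid\mathcal B,p,U)$ is feasible. Maximality gives

$$\mathbb E[W_o(p'_o-p_o)]+\kappa\,\mathbb E(p'_o-p_o)^2\le0.\tag{6}$$

Call $I$ *optimal* if it is jointly unimodular with $(\mathcal B,p)$ and $\mathbb E[W_o\mathbf 1\{o\in I\}]=\mathbb E[W_op_o]$. By (6), no set does better, and every optimal set has conditional marginals $p$. As in the first case, optimal sets are stable for $W$.

*Step 1: Removing a node is rarely cheap.* We claim that, for every optimal $I$ and every $c>0$,

$$\mathbb P\big(o\in I,\ e_I(\{o\})<c\big)\le c/\kappa.\tag{7}$$

Let $\mathcal A_v$ be the event that $v\in I$ and some modification within $B(v,\ell)$ removes $v$ at cost less than $c$. Use $U$ to propose each active node with probability $\eta$. Call a proposed node a *center* if no other is proposed within distance $2\ell+1$. Obtain $I'$ by making such a modification at each center $v$ where $\mathcal A_v$ holds.

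Put $\xi=\mathbb P(\mathcal A_o\mid\mathcal B,p)$. If $o$ is a center, then $p'_o=p_o-\xi$. By mass transport and (6),

$$\kappa\,\mathbb E[\xi^2\mathbf 1\{o\text{ is a center}\}]\le c\,\mathbb E[\xi\,\mathbf 1\{o\text{ is a center}\}].$$

Divide by $\eta$ and let $\eta\to0$. Jensen's inequality gives $\mathbb E\xi\le c/\kappa$, and letting $\ell\to\infty$ proves (7).

It follows that two optimal sets have no finite cluster. Exchanging them on such a cluster would cost zero for both, by stability, and (7) excludes this.

*Step 2: Moving upward.* Let $I_0$ be a set that witnesses the feasibility of $p$; it is optimal. Given $I_0,\dots,I_k$, let $J_k$ be a copy of $I_k$ that is conditionally independent of them given $(\mathcal B,p)$. Exchange $I_k$ and $J_k$ on their $J_k$-positive clusters, and let $I_{k+1}$ be the set obtained from $I_k$.

The two resulting sets are unimodular, and the sum of their indicators is unchanged. Since neither can do better than an optimal set, both are optimal.

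We have $\mathbb P(o\in I_k\triangle J_k)=2\,\mathbb E[p_o(1-p_o)]$. All clusters are infinite, so Lemma A.8 and the symmetry between $I_k$ and $J_k$ give

$$\mathbb P(o\in I_k\triangle I_{k+1})\ge\mathbb E[p_o(1-p_o)].$$

On the other hand, $e_I(\{o\})=0$ whenever $o\notin I$. So (7) gives

$$\mathbb P(o\in I_k\triangle I_{k+1})\le\frac{2c}{\kappa}+\mathbb P\big(|e_{I_{k+1}}(\{o\})-e_{I_k}(\{o\})|\ge c\big).$$

By Lemma A.9, the last term tends to zero as $k\to\infty$. Letting $c\to0$ yields $\mathbb E[p_o(1-p_o)]=0$. Thus $p$ is the indicator of an attainable independent set. ■

*Proof of Proposition A.1:* In each counterexample, take an optimal solution of (2) and sample an independent set on the ball of radius $R_n$ around the root from $\mu_o$. The consistency constraints give the mass transport principle for functions of bounded range. So a limit $J$ of these sets is unimodular, and its value is $\lim\mathbb E\,\mathrm{LP}_{R_n}(w_n)/|\pi|$.

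Discard the nodes of $J$ that are neither free nor covered, and apply Lemma A.10 to the two remaining parts, which are non-adjacent. The total loss is at most $L(\Delta+3)\delta+2\kappa$. Choose $\delta$ and $\kappa$ so that this is less than $\epsilon/2$.

Approximate the two attainable sets by rules of finite radius, round their outputs, and delete both ends of any remaining conflict. This loses less than $\epsilon/4$ for a sufficiently good approximation. Apply the resulting rule to $G_n$, and fix the marks and labels so that its expected weight is at least the average.

For large $n$, we obtain a deterministic map of radius less than $R_n$ whose expected weight exceeds $\mathbb E\,\mathrm{LP}_{R_n}(w_n)-\epsilon|\pi|$. This contradicts the choice of $(G_n,w_n)$. ■
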